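# The Possible Complexities of Implication and T-implication by a Single Clause

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns clauses must test whether a hypothesis covers an example. For a fixed hypothesis this test takes polynomial time under $\theta$-subsumption. We determine exactly which complexities it can have under implication and under Idestam-Almquist's decidable approximation, T-implication. The hypothesis is a single clause without equality. It need not be Horn, it may contain constants, and arities are not bounded.

Up to polynomial-time many-one equivalence, the nontrivial problems that arise under T-implication are all the nontrivial problems in coNP. For nonempty function-free clauses, where the two relations coincide, they are exactly the nontrivial entailment problems of polynomial-time families of propositional theories of bounded clause length. Under implication with function symbols they are all the recursively enumerable sets, up to polynomial-time Turing equivalence.

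It follows that implication by some function-free clause is polynomial-time Turing equivalent to integer factorization. If P $\neq$ NP, then implication by some function-free clause is neither in P nor coNP-hard, and the function-free clauses with a polynomial test are not recursively enumerable.

## 1. Introduction

This paper concerns the cost of using a clause as a hypothesis in Inductive Logic Programming (ILP). A hypothesis covers an example if it is more general than the example, and generality is usually taken to mean $\theta$-subsumption (Plotkin, 1970). Idestam-Almquist (1995) argued that recursive clauses call for implication instead. Implication between clauses is undecidable (Schmidt-Schauss, 1988), so he introduced T-implication, which is decidable, and proved that least general generalizations exist under it. He left open which restrictions would make the framework practical.

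Any such restriction must at least keep the coverage test feasible. We therefore fix a clause $C$, and ask how hard it is to decide whether $C$ covers a given clause $D$. Under $\theta$-subsumption there are only polynomially many substitutions to try. Under implication the answer depends on $C$. Consider the clauses
$$\begin{aligned} C_1 &= (\ p(y) \leftarrow p(x),\ e(x,y)\ ), \text{ and}\\ C_2 &= (\ p(x),\ p(y) \leftarrow p(z),\ p(w),\ r(x,y,z,w)\ ).\end{aligned}$$
Implication by $C_1$ is a reachability problem. Implication by $C_2$ is coNP-complete, since it expresses unsatisfiability of the 2+2 formulas of Schaerf (1993).

It is natural to hope that all clauses can be sorted into easy and hard ones, and there is some evidence for this. Call a predicate *ambivalent* in a clause if it occurs there with both signs. Suppose that $C$ has no function symbols or constants, and that its ambivalent predicates are unary. Then non-implication by $C$ belongs to the class MMSNP, so it is in P or NP-complete (Feder & Vardi, 1998; Kun, 2013; Bulatov, 2017; Zhuk, 2020). Gerasimova et al. (2022) have given an explicit classification for path-shaped clauses with one such predicate.

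We show that the general picture is very different, by proving three characterizations.

1. Implication by a nonempty function-free clause has exactly the complexities of entailment from uniform families of propositional theories, as defined in section 2.2 (Theorem 10).
2. T-implication by a clause has every nontrivial complexity in coNP. Constants and one unary function symbol suffice (Theorem 16).
3. Implication by a clause has the complexity of every recursively enumerable set (Theorem 18).

The first two hold up to polynomial-time many-one equivalence, and the third up to polynomial-time Turing equivalence. If P $\neq$ NP, the first yields a clause of intermediate complexity. Under the same assumption its proof confirms a conjecture of Bodirsky and Guzmán-Pro (2025) on extension problems.

The difficulty lies in the upper bounds. To show that a clause is at least as hard as some problem, we may choose the examples. To show that it is no harder, we must handle every example. An example may mention auxiliary predicates, supply false intermediate results, and use the parts of a construction in ways that were never intended.

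In section 2, we define the problems. In section 3, we replace any finite satisfiable set of clauses by one clause of the same complexity. In section 4, we do the same for uniform propositional theories, replacing them by finite sets of clauses. The characterizations are proved in section 5, and their scope is discussed in section 6. Familiarity with Herbrand's theorem and with basic complexity theory is assumed.

## 2. Coverage by a Fixed Clause

In this section we define the coverage problems and give the easy upper bounds.

### 2.1 Implication and T-implication

A clause is a finite set of literals, and there is no built-in equality. A clause is *function-free* if all its terms are variables or constants. We write $C \Rightarrow D$ for $\{C\} \models D$. The variables of an example can be replaced by Skolem constants, so we take all examples to be ground.

**Definition** Let $D$ be a ground clause. Then $T(D)$ is the set of terms and subterms in $D$, and $\overline D$ is the set of complements of its literals. For a clause or set of clauses $\Gamma$ and a set $U$ of ground terms, $\mathcal I(\Gamma,U)$ is the set of all instances obtained by substituting members of $U$ for the variables. The set of all ground terms is denoted by $H$.

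By Herbrand's theorem, $\Gamma \models D$ if and only if $\mathcal I(\Gamma,H) \cup \overline D$ is propositionally unsatisfiable. T-implication replaces $H$ by a finite set. We follow Idestam-Almquist's convention of using the minimal term set.

**Definition** A clause $C$ *T-implies* a ground clause $D$ if and only if $\mathcal I(C,T(D)) \models D$. We let $\mathrm{TImp}(C)$ be the set of ground clauses T-implied by $C$. For a clause or finite set of clauses $\Gamma$, we let $\mathrm{Imp}(\Gamma)$ be the set of ground clauses implied by $\Gamma$.

A problem is *nontrivial* if it has both a yes-instance and a no-instance. We write $\equiv_m$ and $\equiv_{\mathrm{Tur}}$ for equivalence under polynomial-time many-one and Turing reductions. A many-one reduction to a nontrivial problem may decide some inputs itself, and then output a fixed instance. We use this freely, in particular for tautologies.

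The following lemma is standard; compare Nienhuys-Cheng and de Wolf (1996).

**Lemma 1** *Let $\Gamma$ be a set of function-free clauses, $D$ a ground clause, and $U$ a nonempty set of ground terms that contains $T(D)$ and the constants of $\Gamma$. Then $\Gamma \models D$ if and only if $\mathcal I(\Gamma,U) \models D$.*

**Proof:** One direction is immediate. For the other, take a truth assignment that satisfies $\mathcal I(\Gamma,U) \cup \overline D$, and a map $\rho : H \to U$ that fixes $U$. Give each atom $q(t_1,\ldots,t_r)$ the value of $q(\rho t_1,\ldots,\rho t_r)$. The result satisfies $\mathcal I(\Gamma,H) \cup \overline D$. □

**Proposition 2** *For every clause $C$, $\mathrm{Imp}(C)$ is recursively enumerable and $\mathrm{TImp}(C)$ is in coNP. If $C$ is function-free then the two sets are equal.*

**Proof:** The first claim follows from Herbrand's theorem. The second holds because $\mathcal I(C,T(D))$ has polynomial size.

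Clearly $\mathrm{TImp}(C) \subseteq \mathrm{Imp}(C)$. Suppose that $C$ is function-free and implies a non-tautological $D$. Then every literal of $C$ has an instance in $D$ (Gottlob, 1987). Hence $T(D)$ contains the constants of $C$, and Lemma 1 applies unless $T(D)$ is empty. In that case $C$ has no terms and is its own only instance. □

### 2.2 Uniform Propositional Theories

The function-free case will be described in terms of the following problems.

**Definition** A *uniform family* $\Phi$ assigns a finite set $\Phi_x$ of propositional clauses to every nonempty binary string $x$, in such a way that:

a) $\Phi_x$ is computable from $x$ in polynomial time,

b) for some constant $k$, every clause has at least one and at most $k$ literals, and

c) some $\Phi_x$ is satisfiable.

The *entailment problem* $\mathrm{Ent}(\Phi)$ is the set of pairs $(x,K)$ such that $K$ is a propositional clause, of any length, and $\Phi_x \models K$.

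Condition c) only makes the problem nontrivial. If $K$ is not a tautology, we may delete from it all variables that do not occur in $\Phi_x$.

**Proposition 3** *For every finite satisfiable set $\Gamma$ of function-free clauses there exists a uniform family $\Phi$ such that $\mathrm{Imp}(\Gamma) \equiv_m \mathrm{Ent}(\Phi)$.*

**Proof:** Let $U_n$ consist of the constants of $\Gamma$ and $n$ further constants, and let $\Phi_x = \mathcal I(\Gamma,U_{|x|})$. By Lemma 1, a clause over the atoms of $\Phi_x$ follows from $\Phi_x$ if and only if it follows from $\Gamma$. This gives one reduction.

For the other, let $U$ consist of $T(D)$, the constants of $\Gamma$ and one new constant, and apply Lemma 1. Then rename the arguments of atoms by a bijection from $U$ to some $U_n$ that fixes the constants of $\Gamma$. □

## 3. Reduction of a Set of Clauses to One Clause

Many rules can be simulated by one, and this has been used to prove lower bounds for single-rule programs (Abiteboul, 1989; Gottlob & Papadimitriou, 2003; Kikot et al., 2021). We borrow the idea of letting a table of ground facts select the rule to be applied. An example can, however, add rows to the table. In this section we build a clause that makes such rows harmless.

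### 3.1 The Merged Clause

We first illustrate the problem.

**Example** Let $\Gamma = \{(q(x) \leftarrow r(x)),\ (r(y) \leftarrow s(y))\}$. If predicate symbols are turned into arguments, the two clauses become parts of
$$(\ p(y_1,x),\ p(y_3,y) \leftarrow p(y_2,x),\ p(y_4,y),\ row(y_1,y_2,y_3,y_4)\ ).$$
Suitable $row$ facts select one part and make the other false. But an example that supplies the fact $row(a,b,c,d)$ states that $b$ is included in $a$ or $d$ is included in $c$. The Horn theory $\Gamma$ contains no such disjunction.

**Definition** A set of clauses is *padded* if all its predicates have the same arity $r \geq 2$, and the last argument of every atom is the constant $o$. A *pattern* $\pi$ is one of the tuples $(x_1,x_2,\ldots,x_r)$ and $(f(x_1),x_2,\ldots,x_r)$. For a constant $c$, the tuple $\pi_c$ is obtained by replacing all variables of $\pi$ by $c$.

The second pattern is needed only for T-implication. Fix a pattern $\pi$ and a padded set $\Gamma = \{R_1,\ldots,R_g\}$ of nonempty clauses, with $g \geq 1$. We assume that these clauses share no variables with each other or with $\pi$. Number the literal occurrences in $\Gamma$ by $1,\ldots,n$, and let occurrence $\ell$ have the atom $q_\ell(\bar s_\ell)$.

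We use new predicates $p$, $row$, $pos$, $neg$ and $link$. The last four are the *guard predicates*. We also use new constants $yes$ and $no$, and treat each predicate symbol of $\Gamma$ as a new constant. The first argument of $p$ is called its *tag*. For a clause or set of clauses $X$ over the predicates of $\Gamma$, we obtain $X^*$ by rewriting each atom $q(\bar t)$ as $p(q,\bar t)$.

**Definition** Let $\bar a = (a_0,\ldots,a_n)$ be a tuple of terms. For $i \geq 1$, the clause $R_i[\bar a]$ is obtained from $R_i$ by replacing the atom of each occurrence $\ell$ by $p(a_\ell,\bar s_\ell)$. With new variables $z,u,v$, we let
$$R_0[\bar a] = (\ p(v,\pi) \leftarrow p(u,\pi),\ link(a_0,z,u,v),\ pos(z),\ neg(z),\ neg(u),\ pos(v)\ ).$$
The *guard* $G[\bar a]$ consists of the following atoms:

a) $row(\bar a)$,

b) $pos(a_\ell)$ for each positive occurrence $\ell$, and $neg(a_\ell)$ for each negative one, and

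c) for all occurrences $\ell$ and $m$ in the same clause, including $\ell = m$, the atom $link(yes,a_\ell,a_m,q_m)$ if $m$ is negative, and $link(yes,a_\ell,q_m,a_m)$ if $m$ is positive.

**Definition** For $0 \leq i \leq g$, the *standard tuple* $\bar a^i$ is defined as follows. Its component $a_0$ is $yes$ if $i = 0$, and $no$ otherwise. If $i \geq 1$ and occurrence $\ell$ belongs to $R_i$, then $a_\ell = q_\ell$. Every other $a_\ell$ is $yes$ if $\ell$ is negative, and $no$ if $\ell$ is positive.

**Definition** The *table* $B$ consists of the following ground literals:

a) the atoms of $G[\bar a^i]$ for $0 \leq i \leq g$,

b) $neg(yes)$, $pos(no)$, $link(no,q_1,yes,no)$, and both $pos(q)$ and $neg(q)$ for every predicate $q$ of $\Gamma$,

c) $p(yes,\bar t)$ and $\neg p(no,\bar t)$, whenever $\bar t$ is obtained from $\pi$ or from some $\bar s_\ell$ by replacing all variables by $o$, and

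d) $p(q,\pi_q)$ and $\neg p(q',\pi_q)$, for all distinct predicates $q$ and $q'$ of $\Gamma$.

With a tuple $\bar y$ of new variables, and bars on sets denoting complementation of literals, the *merged clause* of $\Gamma$ and $\pi$ is
$$C = \overline B \cup \overline{G[\bar y]} \cup R_0[\bar y] \cup R_1[\bar y] \cup \ldots \cup R_g[\bar y].$$

The guard predicates occur only negatively in $C$, so $p$ is its only ambivalent predicate. The parts $R_i[\bar y]$ share no variables other than $\bar y$. Hence, as in Lemma 12 of Idestam-Almquist (1995), we have the following.

> $(\dagger)$ An assignment that satisfies $B$ satisfies $\mathcal I(C,U)$ if and only if, for every tuple $\bar a$ over $U$ whose guard is true, it satisfies $\mathcal I(R_i[\bar a],U)$ for some $0 \leq i \leq g$.

The idea is that a tag used with only one sign is harmless, since its atoms can be given the favourable truth value. Suppose instead that a row puts a tag used with both signs into a copy of $R_i$. To make that row usable the example had to supply $link$ atoms. Through $R_0$, these tie all tags of the copy to the original predicates, and the copy becomes a consequence of $R_i$.

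### 3.2 Analysis of Arbitrary Examples

Call a ground clause $D$ *proper* if it is not a tautology and $B \subseteq \overline D$. If $D$ is neither a tautology nor proper, then some assignment satisfies $\overline D$ and falsifies a literal of $B$. It satisfies every instance of $C$, so $D$ does not follow from $\mathcal I(C,U)$ for any $U$. We may therefore concentrate on proper clauses.

The next definition lets us treat implication and T-implication together.

**Definition** Let $U$ be a set of ground terms, and $P$ the set of instances of $\pi$ over $U$. The argument tuple of a literal in $\mathcal I(\Gamma,U)$ is *stray* if it is not in $P$. The set $U$ is *suitable* if every stray tuple has a component outside $U$ and occurs in no positive literal of $\mathcal I(\Gamma,U)$.

If every $\bar s_\ell$ is an instance of $\pi$, then $H$ is suitable, because there are no stray tuples.

**Definition** Let $D$ be proper and $F = \overline D$.

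a) A term $a$ is *contested* if $pos(a)$ and $neg(a)$ are both in $F$.

b) A *row* is a tuple $\bar a$ such that $G[\bar a] \subseteq F$. It is *blocked* if, for every $i \geq 1$, some instance of $R_i[\bar a]$ is a subset of $D$.

c) For a term $b$, $E_b$ is the set of pairs $(u,v)$ such that $link(b,z,u,v)$, $neg(u)$ and $pos(v)$ are in $F$ for some contested $z$.

d) $E$ is the union of the sets $E_{a_0}$ over all blocked rows $\bar a$.

Since $\Gamma$ is fixed, $E$ is computable from $D$ in polynomial time. By part c) of the table, $\bar a^0$ is a blocked row, so $E_{yes} \subseteq E$. The following lemma says that all an example can add to $\Gamma$ is ground facts and the inclusions listed in $E$.

**Lemma 4** *Let $D$ be proper, $F = \overline D$, and $U \supseteq T(D)$ suitable. Then $\mathcal I(C,U) \cup F$ is satisfiable if and only if the following set is satisfiable:*
$$\Sigma = \mathcal I(\Gamma^*,U) \cup F \cup \{\,p(v,\bar t) \leftarrow p(u,\bar t) \mid (u,v) \in E,\ \bar t \in P\,\}.$$

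**Proof:** Take a model of $\mathcal I(C,U) \cup F$, and let $i \geq 1$. By parts b) and c) of the table, every $R_j[\bar a^i]$ with $j \neq i$ has a false instance over $U$. By $(\dagger)$, all instances over $U$ of $R_i[\bar a^i] = R_i^*$ are true. If $\bar a$ is blocked then every $R_i[\bar a]$ with $i \geq 1$ has a false instance. So all instances of $R_0[\bar a]$ over $U$ are true, which gives the inclusions for $E_{a_0}$. Hence the model satisfies $\Sigma$.

Conversely, take a model of $\Sigma$. Make a guard atom true exactly when it is in $F$. Change the atoms $p(a,\bar t)$ not mentioned in $F$ as follows:

- If $\bar t$ is stray or $pos(a) \notin F$, make the atom false.
- Otherwise, if $neg(a) \notin F$, make it true.

The result still satisfies $\Sigma$. Indeed, the predicates of $\Gamma$ are contested, so their atoms change only at stray tuples, which occur only negatively in $\mathcal I(\Gamma^*,U)$. For $(u,v) \in E$ and $\bar t \in P$ we have $neg(u), pos(v) \in F$, so $p(u,\bar t)$ is not changed to true and $p(v,\bar t)$ is not changed to false. Note also that $F$ mentions no stray tuple, so all atoms $p(a,\bar t)$ with $\bar t$ stray are now false.

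It remains to verify the condition in $(\dagger)$ for every row $\bar a$.

*Case 1: $\bar a$ is blocked.* Then $E_{a_0} \subseteq E$, so $\mathcal I(R_0[\bar a],U)$ is satisfied.

*Case 2: $a_\ell$ is contested for some $\ell \geq 1$.* Let $\ell$ belong to $R_i$. For each occurrence $m$ in $R_i$, the guard gives $(a_m,q_m) \in E_{yes}$ if $m$ is negative, and $(q_m,a_m) \in E_{yes}$ if $m$ is positive. Consider an instance of $R_i[\bar a]$ over $U$. The corresponding instance of $R_i^*$ has a true literal, say occurrence $m$ with tuple $\bar t$. If $\bar t \in P$, the inclusion shows that this literal stays true when $q_m$ is replaced by $a_m$. If $\bar t$ is stray, the literal is negative and $p(a_m,\bar t)$ is false. Hence $\mathcal I(R_i[\bar a],U)$ is satisfied.

*Case 3: neither of these holds.* For some $i \geq 1$, every instance of $R_i[\bar a]$ over $U$ has a literal that is not in $D$. If its atom is mentioned in $F$, then the literal is in $F$ and is true. Otherwise we use that its tag is marked by the guard and is not contested. For a negative literal the tag lacks the mark $pos$, so the atom is false. For a positive literal the tag has $pos$ and lacks $neg$, and the tuple is not stray, so the atom is true. Hence $\mathcal I(R_i[\bar a],U)$ is satisfied. □

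Next we eliminate the inclusions.

**Lemma 5** *There is a polynomial-time algorithm which, given a proper $D$, either reports success or outputs a non-tautological ground clause $D'$ with $T(D') \subseteq T(D)$. For every suitable $U \supseteq T(D)$, we have $\mathcal I(C,U) \models D$ if and only if the algorithm reports success or $\mathcal I(\Gamma,U) \models D'$.*

**Proof:** Write $a \leadsto b$ if there is a directed path from $a$ to $b$ in $E$, possibly empty. If $q \leadsto q'$ for distinct predicates of $\Gamma$, report success. In this case $\Sigma$ is unsatisfiable by part d) of the table.

Otherwise close $F$ under two rules, for $(u,v) \in E$ and $\bar t \in P$: from $p(u,\bar t)$ infer $p(v,\bar t)$, and from $\neg p(v,\bar t)$ infer $\neg p(u,\bar t)$. Only tuples from $D$ are involved, and such a tuple is in $P$ exactly when it is an instance of $\pi$. So the closure $F^+$ does not depend on $U$ and is computable in polynomial time. Every model of $\Sigma$ satisfies $F^+$. If $F^+$ contains complementary literals, report success.

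Otherwise let $F'$ consist of the $p$-literals of $F^+$ whose tag is a predicate of $\Gamma$, with $p(q,\bar t)$ rewritten as $q(\bar t)$. Output $D' = \overline{F'}$. A model of $\Sigma$ gives a model of $\mathcal I(\Gamma,U) \cup F'$.

Conversely, let $M$ be a model of $\mathcal I(\Gamma,U) \cup F'$. For $\bar t \in P$, make $p(a,\bar t)$ true if and only if it is in $F^+$, or $q \leadsto a$ for some $q$ such that $q(\bar t)$ is true in $M$. This satisfies the inclusions. It agrees with $M$ on the predicates of $\Gamma$, because none of them reaches another and $M$ satisfies $F'$. If $\neg p(a,\bar t) \in F^+$, then $\neg q(\bar t) \in F'$ whenever $q \leadsto a$, so $p(a,\bar t)$ is false.

For $\bar t \notin P$, give $p(q,\bar t)$ the value of $q(\bar t)$ in $M$. Make each remaining atom true exactly when it is in $F$. This is a model of $\Sigma$, and the claim follows from Lemma 4. □

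The reduction in the other direction only adds the table.

**Lemma 6** *Let $D_0$ be a padded non-tautological ground clause over the predicates of $\Gamma$, and let $D = \overline B \cup D_0^*$. For every suitable $U \supseteq T(D)$, we have $\mathcal I(C,U) \models D$ if and only if $\mathcal I(\Gamma,U) \models D_0$.*

**Proof:** The table is consistent. Each of its $p$-atoms has the tag $yes$ or $no$, or has a last argument other than $o$. So the table shares no atom with $D_0^*$ or $\mathcal I(\Gamma^*,U)$, and $D$ is proper.

If an instance of some $R_i$ is a subset of $D_0$, then $\mathcal I(\Gamma,U) \models D_0$ and $\Sigma$ is unsatisfiable. Otherwise the only blocked row is $\bar a^0$. The only contested terms are the predicates of $\Gamma$, so $E = E_{yes}$ consists of pairs $(q,q)$. Thus $\Sigma$ is satisfiable if and only if $\mathcal I(\Gamma,U) \cup \overline{D_0}$ is. In both cases Lemma 4 gives the claim. □

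**Theorem 7 (One clause is as complex as any theory)** *From a finite, nonempty and satisfiable set of clauses $\Gamma$ one can compute a clause $C$, with only one ambivalent predicate, such that $\mathrm{Imp}(C) \equiv_m \mathrm{Imp}(\Gamma)$. If $\Gamma$ is function-free then so is $C$.*

**Proof:** Pad $\Gamma$ by appending copies of $o$ to its atoms. This only renames the atoms of $\mathcal I(\Gamma,H)$. Literals that are not padded, or have other predicates, can be deleted from a non-tautological example. So padding preserves the problem up to $\equiv_m$. Let $C$ be the merged clause for the pattern $(x_1,\ldots,x_r)$, and apply Lemmas 5 and 6 with $U = H$. □

## 4. Reduction of Uniform Families to Sets of Clauses

We now prove the converse of Proposition 3. It is easy to write clauses that compute $\Phi_x$ from a description of $x$ and then impose the result. But an example could omit the description of $x$ and assert any result it likes, which would make the problem coNP-hard. We avoid this by joining each literal to its variable with a chain of equivalences. The chain is unbroken only if a complete description of $x$ is present, and in that case false assertions can be refuted.

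### 4.1 Control Clauses and Value Clauses

The *path predicates* are $first$, $last$, $next_0$ and $next_1$. A string $x = x_1 \ldots x_n$ is described, over constants $0,\ldots,n$, by
$$A_x = \{first(0),\ last(n)\} \cup \{next_{x_i}(i-1,i) \mid 1 \leq i \leq n\}.$$

We use the following result of Papadimitriou (1985); see also Dantsin et al. (2001).

**Theorem 8 (Definite programs capture polynomial time)** *Let $S_x \subseteq \{0,\ldots,|x|\}^m$ be a relation computable from $x$ in polynomial time. Then there is a definite program, without function symbols or constants and with no path predicate in a head, whose least model together with $A_x$ interprets a designated predicate as $S_x$. The program can be computed from a clocked machine for $S$.*

The usual statement allows negated input relations. These are not needed here, since the complements of equality and of the path relations can be defined without negation from the transitive closure of $next_0 \cup next_1$.

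Fix a uniform family $\Phi$ with clause length at most $k$. Choose $d$ such that $\Phi_x$ always has at most $(|x|+1)^d$ variables, and name these variables, in order, by $d$-tuples over $\{0,\ldots,|x|\}$. Put $m = kd$. We regard a tuple $\bar c = (c_1,\ldots,c_m)$ also as a sequence $(\bar v_1,\ldots,\bar v_k)$ of $d$-tuples.

Together with a vector $\sigma$ of $k$ signs, $\bar c$ describes the clause $\sigma_1\bar v_1 \vee \ldots \vee \sigma_k\bar v_k$. Shorter clauses are described by repeating literals. By Theorem 8 there is a program $\Pi$ that derives, from $A_x$, the atom $in_\sigma(\bar c)$ exactly when this clause is in $\Phi_x$, and $out_\sigma(\bar c)$ exactly when it is not.

As in Feder and Vardi (1998), an ordinary predicate $eq$ takes the place of equality. The *congruence clause* for a predicate $q$ is
$$(\ q(z_1,\ldots,z_s) \leftarrow q(y_1,\ldots,y_s),\ eq(y_1,z_1),\ldots,eq(y_s,z_s)\ ).$$
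In the next two definitions $\bar c$ is a tuple of variables, and $a,b$ range over $\{0,1\}$.

**Definition** The *control predicates* are $eq$, the path predicates and the predicates of $\Pi$. The *control clauses* are:

C1) the program $\Pi$, and $(\leftarrow in_\sigma(\bar c), out_\sigma(\bar c))$ for each $\sigma$,

C2) reflexivity, symmetry and transitivity of $eq$, and the congruence clauses for the control predicates,

C3) the clauses with head $eq(u,v)$ and one of the bodies $\{first(u), first(v)\}$, $\{last(u), last(v)\}$, $\{next_a(w,u), next_b(w,v)\}$ and $\{next_a(u,w), next_b(v,w)\}$, and

C4) $(\leftarrow first(u), last(u))$, $(\leftarrow next_0(u,v), next_1(u,v))$, $(\leftarrow next_a(u,v), first(v))$ and $(\leftarrow last(u), next_a(u,v))$.

**Definition** The *value predicates* are $val$, of arity $d$, and $wire_{\sigma,j,i}$, of arity $m+1$, for all $\sigma$, $1 \leq j \leq k$ and $0 \leq i \leq m$. The *value clauses* are their congruence clauses and the clausal forms of:

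V1) $first(u) \wedge in_\sigma(\bar c) \rightarrow \bigvee_{j} \sigma_j\, wire_{\sigma,j,0}(\bar c,u)$,

V2) $next_a(u,v) \rightarrow (wire_{\sigma,j,i}(\bar c,u) \leftrightarrow wire_{\sigma,j,i}(\bar c,v))$,

V3) $wire_{\sigma,j,i-1}(\bar c,c_i) \leftrightarrow wire_{\sigma,j,i}(\bar c,c_i)$ for $1 \leq i \leq m$, and

V4) $last(u) \rightarrow (wire_{\sigma,j,m}(\bar c,u) \leftrightarrow val(\bar v_j))$.

We let $\Gamma_\Phi$ be the set of all control clauses and value clauses.

This set has no function symbols or constants. It is satisfied by making $eq$ true everywhere and all other predicates false.

### 4.2 Correctness

**Theorem 9 (Uniform families are first-order)** *For every uniform family $\Phi$:*

*a) $\mathrm{Imp}(\Gamma_\Phi) \equiv_m \mathrm{Ent}(\Phi)$,*

*b) $\Gamma_\Phi \cup A_x$ is satisfiable if and only if $\Phi_x$ is, and*

*c) given a finite set $A$ of ground path atoms, one can in polynomial time either decide whether $\Gamma_\Phi \cup A$ is satisfiable, or compute an $x$ such that it is satisfiable if and only if $\Phi_x$ is.*

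**Proof:** Let $D$ be a non-tautological ground clause, and delete its literals with predicates not in $\Gamma_\Phi$. Let $F = \overline D$, and let $U$ be $T(D)$, with one constant added if it is empty. By Lemma 1 we must decide whether $\mathcal I(\Gamma_\Phi,U) \cup F$ is satisfiable.

*The control predicates.* Compute the least model $M$ over $U$ of the definite control clauses and the positive control literals in $F$. If $M$ violates another control clause or a negative control literal in $F$, the set is unsatisfiable. Otherwise we may interpret the control predicates as in $M$, since they occur only negatively in the value clauses.

By the congruence clauses we may identify terms related by $eq$. Then, by C3 and C4, the $next$ atoms form a directed graph with in-degree and out-degree at most one, in which each edge has one label. There is at most one first vertex and at most one last vertex. They are distinct, the first has no predecessor, and the last has no successor.

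Call the graph *complete* if the first and last vertices exist and lie in the same connected component. That component is then a directed path from first to last, and spells a nonempty string $x$. Identify its vertices with $0,\ldots,|x|$. The model $M$ contains $A_x$, and hence everything that $\Pi$ derives from $A_x$. For a tuple $\bar c$ on the path, $\Pi$ derives $in_\sigma(\bar c)$ or $out_\sigma(\bar c)$, and by C1 the model does not contain both. So for such tuples $in_\sigma(\bar c)$ holds in $M$ exactly when $(\sigma,\bar c)$ describes a clause of $\Phi_x$.

*The value predicates.* What remains are the value literals of $F$, the equivalences from V2–V4, and the disjunctions from V1, which we call *constraints*. There is at most one constraint for each pair $(\sigma,\bar c)$. The equivalences divide the value atoms into classes, and we treat each class as one propositional variable.

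For fixed $\sigma$, $j$ and $\bar c$, call the set of atoms $wire_{\sigma,j,i}(\bar c,u)$ a *bundle*. At most one atom of a bundle occurs in a constraint, namely the one with $i = 0$ and $u$ first. The only equivalence that can leave the bundle joins the atom with $i = m$ and $u$ last to $val(\bar v_j)$. In particular, distinct $val$ atoms lie in distinct classes.

Within a bundle, V2 and V3 never change the connected component of $u$. They allow a passage between $i-1$ and $i$ exactly when $c_i$ lies in that component. So there are two kinds of constraints.

1. The graph is complete and all of $\bar c$ lies on its path. Then the $j$th atom of the constraint is in the class of $val(\bar v_j)$. The constraints of this kind are exactly the clauses of $\Phi_x$.
2. Otherwise the class of each atom of the constraint stays inside its bundle. The constraint then has $k$ distinct variables, which occur in no other constraint.

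If $F$ gives some class both truth values, or falsifies all literals of a constraint of the second kind, the set is unsatisfiable. Otherwise the constraints of the second kind can be satisfied independently of everything else. If the graph is not complete, the set is therefore satisfiable. If it is complete, let $\overline K$ list the values that $F$ forces on the classes of the variables of $\Phi_x$. The set is then unsatisfiable if and only if $\Phi_x \models K$.

All of this takes polynomial time, so $\mathrm{Imp}(\Gamma_\Phi)$ reduces to $\mathrm{Ent}(\Phi)$. If $F$ consists of path atoms then $K$ is empty, which proves c).

Conversely, let $K$ be a non-tautological clause over the variables of $\Phi_x$. Let $F$ consist of $A_x$ and the literals $\overline K$, written with $val$. In the analysis above $eq$ is the identity, no control clause is violated, no class receives both values, and all constraints are of the first kind. So $\Gamma_\Phi \cup F$ is unsatisfiable if and only if $\Phi_x \models K$. This completes a), and the case of an empty $K$ gives b). □

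## 5. The Possible Complexities

We can now prove the three characterizations.

### 5.1 Function-free Clauses

**Theorem 10 (Complexities of function-free clauses)** *For a problem $L$ the following are equivalent:*

*a) $L \equiv_m \mathrm{Imp}(C)$ for some nonempty function-free clause $C$,*

*b) $L \equiv_m \mathrm{Imp}(\Gamma)$ for some finite satisfiable set $\Gamma$ of function-free clauses, and*

*c) $L \equiv_m \mathrm{Ent}(\Phi)$ for some uniform family $\Phi$.*

*In a), Imp may be replaced by TImp, and $C$ may be required to have only one ambivalent predicate.*

**Proof:** A nonempty clause is satisfiable, so a) implies b). By Proposition 3, b) implies c). By Theorems 9 and 7, c) implies a), with one ambivalent predicate. The claim about TImp follows from Proposition 2. □

To obtain intermediate problems we use Ladner's theorem in the form given by its proof (Ladner, 1975; Schöning, 1982).

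**Theorem 11 (Ladner's theorem)** *Let $S$ be a decidable set of strings that is not in P. Then there is a set $G$ of natural numbers, with $\{1^n \mid n \in G\}$ in P, such that $S_G = \{y \in S \mid |y| \in G\}$ is not in P and $S$ is not polynomial-time Turing reducible to $S_G$.*

Fix a standard encoding in which a string $x$ denotes a set $\varphi_x$ of clauses with one to three literals over the variables $v_1,\ldots,v_{|x|}$. Ill-formed strings denote the empty set.

**Corollary 12 (No dichotomy)** *If P $\neq$ NP, there is a function-free clause $C$ such that $\mathrm{Imp}(C)$ is neither in P nor coNP-hard, even under polynomial-time Turing reductions.*

**Proof:** Let $S$ be the set of strings $x\kappa$ such that $\kappa$, of length $2|x|$, is the characteristic vector of a clause $K$ over $v_1,\ldots,v_{|x|}$ with $\varphi_x \models K$. This set is coNP-complete. Take $G$ from Theorem 11. Let $\Phi_x = \varphi_x$ if $3|x| \in G$, and $\Phi_x = \emptyset$ otherwise. Then $\Phi$ is a uniform family and $\mathrm{Ent}(\Phi) \equiv_{\mathrm{Tur}} S_G$. Apply Theorem 10. □

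Familiar problems arise as well.

**Corollary 13 (A clause equivalent to factorization)** *There is a function-free clause $C$ such that $\mathrm{Imp}(C)$ is polynomial-time Turing equivalent to integer factorization.*

**Proof:** Primality is in P (Agrawal, Kayal, & Saxena, 2004). So from $x$ we can build, in polynomial time, a circuit of fan-in two that accepts exactly one input, a canonical encoding of the prime factorization of the binary number $1x$. Let $\Phi_x$ have a variable for each input and gate, and state that all gates are correctly evaluated and the output is true.

Then $\Phi_x$ has exactly one model. From the factorization we can compute this model and decide whether $\Phi_x \models K$. Conversely, the factorization can be read off by testing unit clauses. Apply Theorem 10. □

The next result limits the search for practical restrictions. If P $\neq$ NP, no effectively checkable condition admits exactly the clauses with a polynomial coverage test.

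**Corollary 14 (Tractability cannot be recognized)** *If P $\neq$ NP, the set of function-free clauses $C$ with $\mathrm{Imp}(C)$ in P is not recursively enumerable.*

**Proof:** Given a Turing machine, let $\Phi_x = \varphi_x$ if it halts on the empty input within $|x|$ steps, and $\Phi_x = \emptyset$ otherwise. Then $\mathrm{Ent}(\Phi)$ is coNP-complete if the machine halts, and in P if it does not. The constructions of sections 3 and 4 are effective, so non-halting reduces to the set in question. □

The *extension problem* of a first-order sentence asks whether the relations of a given finite structure can be enlarged so that the sentence becomes true. Such problems belong to the logic extensional ESO of Bodirsky and Guzmán-Pro (2025), who conjectured that it contains NP-intermediate problems. We know of no earlier proof of this.

**Corollary 15 (Intermediate extension problems)** *If P $\neq$ NP, some universal relational sentence without equality has an extension problem that is neither in P nor NP-hard.*

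**Proof:** Take $\Gamma_\Phi$ for the family in Corollary 12. For each predicate $q$, add a new predicate $q'$ and the clause $(\leftarrow q(\bar y), q'(\bar y))$. Read a structure with domain $U$ as a set $F$ of literals, with the tuples of $q$ positive and those of $q'$ negative. It has an extension if and only if $\mathcal I(\Gamma_\Phi,U) \cup F$ is satisfiable. By Lemma 1, this problem is equivalent to the complement of $\mathrm{Imp}(\Gamma_\Phi)$. □

### 5.2 T-implication

If $C$ contains a function symbol, then $\mathcal I(C,T(D))$ may contain atoms with arguments outside $T(D)$. An example cannot mention these atoms without enlarging its term set. We construct a clause that detects such an enlargement, and so keeps its auxiliary atoms out of the example's reach.

**Theorem 16 (Complexities under T-implication)** *A nontrivial problem $L$ is in coNP if and only if $L \equiv_m \mathrm{TImp}(C)$ for some clause $C$. The clause can be chosen to contain only one function symbol besides constants, which is unary, and to have $\mathrm{Imp}(C)$ in P.*

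**Proof:** One direction is Proposition 2. Let $L$ be a nontrivial set of binary strings in coNP. By Cook's theorem (Cook, 1971) there is a uniform family $\Phi$ such that, for each bit $a$, $\Phi_{ay}$ is unsatisfiable if and only if $y \in L$.

Take new unary predicates $key$ and $term$. Let $r$ exceed by two the largest arity in $\Gamma_\Phi$. Write $q^s(\bar t)$ for the $r$-ary atom $q(f(s),\bar t,o,\ldots,o)$, and $R^s$ for the result of rewriting all atoms of a clause $R$ in this way. With a new variable $h$, let $\Gamma$ consist of:

1) $(term^o(z) \leftarrow)$,

2) $(\leftarrow key^o(h),\ term^o(f(h)))$,

3) $(q^h(\bar z) \leftarrow key^o(h),\ q^o(\bar z))$ for each path predicate $q$, and

4) $R^h \cup \{\neg key^o(h)\}$ for each $R \in \Gamma_\Phi$.

This set is padded. Rename its clauses apart, and let $C$ be its merged clause for the pattern $(f(x_1),x_2,\ldots,x_r)$.

Let $U$ contain $o$ and $f(o)$. This holds whenever $U \supseteq T(D)$ for a proper $D$. The only stray tuples are those of the negative literals $\neg term^o(f(t))$ with $f(t) \notin U$. All tuples of positive literals are in $P$. Hence $U$ is suitable.

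Let $F'$ be a consistent finite set of ground literals whose terms are all in $U$. Call $t$ a *key* if $key^o(t) \in F'$. We determine when $\mathcal I(\Gamma,U) \cup F'$ is satisfiable.

*Case 1: $F'$ contains some $\neg term^o(t)$, or $f(t) \in U$ for some key $t$.* The set is unsatisfiable by 1) and 2).

*Case 2: case 1 fails and there is no key.* Make true exactly the atoms in $F'$ and the atoms $term^o(t)$ with $t \in U$. This satisfies the set.

*Case 3: case 1 fails and there is a key.* Let $A$ be the set of path atoms $q(\bar s)$ with $q^o(\bar s) \in F'$. We claim that the set is satisfiable if and only if $\Gamma_\Phi \cup A$ is. By Lemma 1 we may replace $\Gamma_\Phi$ by $\mathcal I(\Gamma_\Phi,U)$.

In any model of the set, the atoms $q^t(\bar s)$ for a fixed key $t$ describe a model of $\mathcal I(\Gamma_\Phi,U) \cup A$, by 3) and 4). Conversely, let $M$ be such a model. Start from the assignment of case 2. For every key $t$ and predicate $q$ of $\Gamma_\Phi$, give $q^t(\bar s)$ the value of $q(\bar s)$ in $M$. Since $f(t) \notin U$, these atoms are not mentioned in $F'$, and $t \neq o$. Clause 2) holds because $term^o(f(t))$ is false for every key $t$. The other clauses hold by construction, which proves the claim.

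To reduce $\mathrm{TImp}(C)$ to $L$, we decide improper examples directly and apply Lemma 5 to proper ones. If it outputs $D'$, we apply the three cases with $U = T(D)$ and $F' = \overline{D'}$. In case 3, Theorem 9c) gives either the answer or one equivalent instance of $L$.

To reduce $L$ to $\mathrm{TImp}(C)$, take a string $y$ and a new constant $c$. Let $\overline{D_0}$ consist of $key^o(c)$ and the atoms $q^o(\bar s)$ with $q(\bar s) \in A_{1y}$. Let $D = \overline B \cup D_0^*$. Then $f(c) \notin T(D)$, so case 3 applies to $\overline{D_0}$. By Lemma 6 and Theorem 9b), $C$ T-implies $D$ if and only if $y \in L$.

Finally, $\mathrm{Imp}(C)$ is decided by the same procedure with $U = H$. Case 3 then never arises, so the procedure takes polynomial time. □

In particular, there is a clause for which implication is in P while its approximation, T-implication, is coNP-complete.

The function symbol in Theorem 16 is probably necessary. Bellare and Goldwasser (1994) proved that, if the double-exponential time classes EE and NEE differ, there is a set $S$ in NP for which search does not reduce to decision. That is, there is no NP witness relation for $S$ whose witnesses can be found in polynomial time with an oracle for $S$. Bodirsky and Guzmán-Pro (2025) prove a limitation of extensional ESO similar to the following one.

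**Proposition 17** *If EE $\neq$ NEE, there is a nontrivial $L$ in coNP such that $L \equiv_m \mathrm{TImp}(C)$ holds for no function-free clause $C$.*

**Proof:** Let $L$ be the complement of such a set $S$. If the claim failed for $L$, then $L \equiv_m \mathrm{Ent}(\Phi)$ for some $\Phi$, by Theorem 10. When the reduction maps $y$ to $(x,K)$, take the models of $\Phi_x \cup \overline K$ as the witnesses for $y \in S$.

A witness can be found by Idestam-Almquist's operation of or-introduction. If $K$ is not entailed, then for every variable $v$ one of $K \cup \{v\}$ and $K \cup \{\neg v\}$ is not entailed, and an oracle for $S$ finds such a one. Repeating this for all variables yields a model. Thus search reduces to decision for $S$, a contradiction. □

### 5.3 Implication

Marcinkowski (1993) constructed a fixed Horn clause with an undecidable set of consequences. Theorem 7 lets us prescribe the complexity of a clause's consequences. We need a machine that behaves well from arbitrary configurations. For degrees of unsolvability, such machines go back to Shepherdson (1965).

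**Theorem 18 (Complexities under implication)** *For every recursively enumerable set $L$ there is a clause $C$ such that $\mathrm{Imp}(C) \equiv_{\mathrm{Tur}} L$. Conversely, $\mathrm{Imp}(C)$ is always recursively enumerable.*

**Proof:** The converse is in Proposition 2. Let $M$ be a deterministic machine with two stacks $W_1$ and $W_2$, which never removes their bottom markers $\#$. When started with a binary string $x$ on $W_1$, it accepts if and only if $x \in L$.

We build a deterministic machine $M'$ with four more stacks $X$, $X'$, $N$ and $N'$. It repeats the following *round*:

1. Push $\#$ on $X'$, $N'$, $W_1$ and $W_2$, and push $1$ on $N$.
2. Move bits from $X$ to $X'$ until $\#$ is on top of $X$.
3. Move bits from $X'$ to $X$, pushing copies on $W_1$, until $\#$ is on top of $X'$.
4. Start $M$ in its initial state. Move symbols $1$ from $N$ to $N'$ until $\#$ is on top of $N$, performing one step of $M$ for each. Accept if $M$ accepts.
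5. Move symbols $1$ from $N'$ to $N$ until $\#$ is on top of $N'$.

The machine stops if it finds no expected symbol on a stack that it inspects.

Represent stack symbols by unary function symbols, and states by predicates of arity six. Each instruction of $M'$ becomes a clause
$$(\ q'(w_1(y_1),\ldots,w_6(y_6)) \leftarrow q(v_1(y_1),\ldots,v_6(y_6))\ ),$$
where $v_i$ is the inspected symbol or is empty, and $w_i$ is the word that replaces it. Add $(\leftarrow q(\bar y))$ for each accepting state $q$. The resulting set $\Gamma$ is satisfiable, and at most one instruction applies to any ground atom. The set $L$ reduces to $\mathrm{Imp}(\Gamma)$: take the example whose only literal is the negation of the configuration that begins a round with $x\#$ on $X$ and $\#$ on the other stacks.

Now let $D$ be a ground clause of size $n$. Since $\Gamma$ is Horn and its bodies are single atoms, $\Gamma \models D$ if and only if the run from some atom in the body of $D$ reaches an accepting state or an atom in the head of $D$.

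Consider such a run, from an arbitrary ground atom. Each loop consumes one stack, so within $O(n)$ steps the run stops, accepts or begins a round. If at that point $X$ does not begin with $x\#$ for some binary $x$, or $N$ does not begin with $1^t\#$ for some $t$, the run stops or accepts within that round.

Otherwise the $j$th round from that point simulates $t+j$ steps of $M$ on $x$, above fresh markers. Hence the run accepts if and only if $x \in L$. That round takes $O(n+j)$ steps, and during it $N$ and $N'$ together hold at least $j-1$ symbols. So an atom of $D$ can be reached only within the first $O(n^2)$ steps.

Thus $\mathrm{Imp}(\Gamma)$ is decided by a polynomial simulation and at most one query to $L$ for each body atom. Apply Theorem 7. □

## 6. Concluding Remarks

We have studied the coverage test for a fixed clause. The two constructions can be summarized as follows:

1. Every finite satisfiable set of clauses can be replaced by one clause whose consequences have the same complexity.
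2. Every uniform family of propositional theories can be replaced by a finite set of function-free clauses whose consequences have the same complexity, although examples may mention every predicate.

The resulting picture, for nontrivial problems, is as follows:

1. Under $\theta$-subsumption the test is always in P.
2. For function-free clauses, implication and T-implication realize exactly the problems $\mathrm{Ent}(\Phi)$, up to $\equiv_m$.
3. T-implication realizes exactly the problems in coNP, up to $\equiv_m$.
4. Implication realizes exactly the recursively enumerable sets, up to $\equiv_{\mathrm{Tur}}$.

The closest earlier result is that of Feder and Vardi (1998), that every problem in NP is polynomially equivalent to one in monotone SNP without inequality. In our terms they use many clauses, and allow examples to mention only designated input predicates. Section 3 removes the need for many clauses. Theorem 10 determines what remains when examples are unrestricted, and Theorem 16 shows that T-implication can enforce the restriction by itself.

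The clauses we construct are not Horn, they contain constants, and their arities are large. In the function-free case the Horn restriction does make the test polynomial. It is, however, a real restriction on generalization under implication, since a least general generalization of Horn clauses may have to be non-Horn (see Nienhuys-Cheng & de Wolf, 1996). We have not determined the least arity of an ambivalent predicate at which the dichotomy for function-free clauses fails. Nor have we determined which complexities single Horn clauses with function symbols can have.
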